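\documentclass[12pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs,natbib}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\theoremstyle{remark}
\newtheorem{example}{Example}
\newcommand{\D}{\mathcal{D}}
\newcommand{\X}{\boldsymbol{X}}
\newcommand{\DI}{\mathrm{DI}}
\newcommand{\sgn}{\operatorname{sgn}}
\newcommand{\eps}{\varepsilon}

\title{\bf Nested Fairness Paths: Sharp Limits on Balancing Value and
Disparate Impact in Individualized Treatment Rules}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
An individualized treatment rule (ITR) can be given a tunable level of fairness
by moving its decision function toward a Wasserstein barycenter. The resulting
family is nested: a decision changed for the sake of fairness stays changed as
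the requirement tightens. We determine how good any nested family can be. The
setting has a binary treatment, bounded treatment effects and finitely many
observed groups, and the benchmark is the least value loss among ITRs with
disparate impact at least $\rho$. We prove that the best nested family over
$\rho_0\le\rho\le1$ exceeds this benchmark by a worst-case factor of exactly
$4/(3+\rho_0)$. If each decision may be changed and restored fewer than $k$
times, the exact factor over all levels, for rules that respect the within-group
order of treatment effects, is $1/(1-\eps_k)$, where
$\sqrt{\eps_k}+2k\eps_k=1$. By comparison, the best weighted combination of the
treatment effect and its barycentric transform has worst-case factor exactly
$1/\rho$. For weights nondecreasing in the size of the effect, including those
of Cui et al.\ (2025), the factor is unbounded at every $\rho\in(0,1)$. An
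explicit family attains the optimal factors, and we bound the error of its
plug-in estimator.
\end{abstract}

\section{Introduction}

An individualized treatment rule (ITR) uses a person's characteristics to choose
a treatment, with the aim of maximizing the mean outcome, or value. It can be
learned by outcome regression \citep{qian} or by direct search \citep{zhao}.
The value-maximizing rule may treat protected groups at very different rates.
A common remedy requires the disparate impact (DI), the ratio of the smallest
treatment rate to the largest, to be at least $\rho$. Since the appropriate
$\rho$ is a matter of policy, one wants a family of rules that covers a range of
levels.

Optimal transport supplies such families. \citet{feldman} proposed moving each
group part of the way toward a common distribution. In regression, transport to
the Wasserstein barycenter is optimal under demographic parity \citep{chzhen20},
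and partial transport traces the exact Pareto frontier when unfairness is
measured by Wasserstein distance \citep{chzhen22,xu,lince}. In classification,
thresholding the barycentric score is optimal under exact parity \citep{gaucher}.
\citet{cui} brought the approach to ITRs under a DI requirement. Their trade-off
rule mixes an optimal decision function with its barycentric transform, using a
weight that grows with the size of the conditional average treatment effect
(CATE). They bound its value loss from above, but do not compare that loss with
the least loss possible at the same DI.

The optimal rule at a single level is well understood. It uses group-specific
thresholds, under both difference and ratio constraints \citep{menon,celis,yang}.
For two groups and a constraint on the difference of rates, these thresholds move
monotonically with the tolerance \citep{zeng}, and monotone thresholds underlie
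recent work on adjustable fair classifiers \citep{sakata}. On the other hand,
\citet{hu} showed that tightening a proxy constraint on a support vector machine
can hurt the disadvantaged group. Under a DI constraint this happens even for
unrestricted rules in a known population, so no choice of weights can always
follow the frontier. To our knowledge, the size of this obstruction has not been
bounded from either side.

In this work, we determine it. Our criterion is the worst-case ratio of the value
loss to the least loss at the same level. It is borrowed from incremental
optimization, which compares one chain of solutions with the optimum for every
budget \citep{mettu,bernstein}. There are four contributions.
\begin{itemize}
\item[(i)] When the decision function is the CATE, the trade-off rule of
\citet{cui} has unbounded ratio at every $\rho\in(0,1)$, even with oracle tuning.
The best possible weight function improves the ratio to exactly $1/\rho$.
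\item[(ii)] Among all nested families on $[\rho_0,1]$, however constructed, the
optimal ratio is exactly $4/(3+\rho_0)$. It does not depend on the number or the
sizes of the groups.
\item[(iii)] For order-preserving rules with fewer than $k$ reversals per person,
we find the optimal ratio on $(0,1]$ for every $k$. Its excess over one is
asymptotic to $1/(2k)$. On a fixed range $[\rho_0,1]$ with $\rho_0>0$, the excess
is asymptotic to $\log(1/\rho_0)/(4k^2)$.
\item[(iv)] One explicit construction gives the upper bounds in (ii) and (iii).
It can be computed from a CATE estimate and unlabeled data, with additive errors
in value and fairness that are uniform in $\rho$.
\end{itemize}

Section 2 gives the setting and a motivating example. Section 3 constructs the
family and its estimator. Section 4 states the theorems, and Section 5 discusses
their scope. All proofs are in the supplementary material at the end.

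\section{Preliminaries}

\subsection{Individualized Treatment Rules}

Let $\X$ be the covariates and $S$ a sensitive attribute with values in a finite
set, where $p_s=P(S=s)>0$. The treatment $A\in\{-1,1\}$ has potential outcomes
$R(-1)$ and $R(1)$. We assume throughout that the CATE
$\tau^*=E\{R(1)-R(-1)\mid\X,S\}$ satisfies $|\tau^*|\le K$ for some finite $K$.
We call such a distribution a \emph{population}. An independent uniform variable
is included in $\X$, which permits randomization and tie-breaking.

An ITR $\D$ maps $(\X,S)$ to $\{-1,1\}$ and has value $\mathcal V(\D)=E\,R(\D)$.
With $\sgn(u)=2I(u>0)-1$, the optimal ITR is $\D^*=\sgn(\tau^*)$. The value loss is
\begin{equation}\label{loss}
L(\D)=\mathcal V(\D^*)-\mathcal V(\D)
=E\{(\tau^*)^+I(\D=-1)+(\tau^*)^-I(\D=1)\}.
\end{equation}
Write $q_s(\D)=P(\D=1\mid S=s)$. The requirement $\DI(\D)\ge\rho$ means
$\min_sq_s(\D)\ge\rho\max_sq_s(\D)$. The benchmark is the frontier
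\[
L^*(\rho)=\inf\{L(\D):\DI(\D)\ge\rho\}.
\]

Rank the members of each group by decreasing CATE, breaking ties at random. The
rank $Z$ is uniform on $(0,1)$ given $S$, and $\tau^*=T_S(Z)$ almost surely for
nonincreasing functions $T_s$. An ITR is \emph{order-preserving} if, up to a null
set, it treats $\{Z<q_s\}$ in each group $s$. A population is \emph{regular} if
each $T_s$ is continuous, strictly decreasing and piecewise linear with finitely
many pieces. The CATE then has, in each group, a density bounded above and below
on its support, as in Condition (A3) of \citet{cui}. All our lower bounds use
regular populations with two groups and bounded outcomes.

\subsection{Motivation}

\citet{cui} start from a decision function $f^*$ with $\sgn(f^*)=\D^*$ and its
barycentric transform $g^*$. They use the rule $\sgn(g_w)$, where
\begin{equation}\label{gw}
g_w=wf^*+(1-w)g^*,\qquad w=w(\X,S)\in[0,1].
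\end{equation}
Their $\alpha$-FITR takes $w=1-\exp(-\alpha|\tau^*|)$ and tunes $\alpha$ to meet
the DI requirement. As $\alpha$ decreases, the set where the rule disagrees with
$\D^*$ can only grow. The frontier need not behave in this way.

\begin{example}\label{ex}
Take the admissions model in Example 1 of \citet{cui}, with the penalty for women
($S=0$) raised from $10$ to $20$. The groups have equal size and
$\tau^*=2(X_1+X_2)-20(1-S)$, where $X_1,X_2$ are independent and uniform on
$[-5,5]$ in each group. For $z\le1/2$, we have $T_1(z)=20(1-\sqrt{2z})$ and
$T_0(z)=-20\sqrt{2z}$. The optimal ITR admits no women. By
Proposition~\ref{reduce} below, the best rule at level $\rho$ admits a fraction
$m$ of women satisfying $T_1(m/\rho)+\rho T_0(m)=0$, that is,
\[
m=\frac{\rho}{2(1+\rho^{3/2})^2}.
\]
This is $13.6\%$ under the 80\% rule and $12.5\%$ under exact parity. Some women
are admitted because of the weaker requirement and rejected again under the
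stronger one.
\end{example}

Fix $\rho_0\in[0,1)$ and let $J=[\rho_0,1]\cap(0,1]$.

\begin{definition}
A \emph{fairness path} on $J$ is a family $(\D_\rho)_{\rho\in J}$ with
$\DI(\D_\rho)\ge\rho$. Its \emph{ratio} is the least $C\ge1$ such that
$L(\D_\rho)\le CL^*(\rho)$ for all $\rho\in J$, and is infinite if there is no
such $C$. It \emph{has $k$ reversals} if there are levels
$\rho_1<\dots<\rho_{2k}$ in $J$ such that, with positive probability,
$\D_{\rho_j}\ne\D^*$ for all odd $j$ and $\D_{\rho_j}=\D^*$ for all even $j$.
Otherwise it has \emph{fewer than $k$ reversals}. A path with no reversal is
\emph{nested}.
\end{definition}

A nested path never revokes an accommodation made under a weaker standard. This
matters, for instance, when a standard is phased in over time.

\section{Methodology}

\subsection{The Frontier at a Fixed Level}

Define the marginal benefit and the marginal harm at rank $z\in(0,1)$ by
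\[
b(z)=\sum_sp_sT_s^+(z),\qquad h(z)=\sum_sp_sT_s^-(z),
\]
and put $b=0$ on $[1,\infty)$. For $M\ge0$ and $m\in[0,1]$, let
\[
B(M)=\int_M^\infty b(z)\,dz,\qquad H(m)=\int_0^mh(z)\,dz,\qquad
\Phi_\rho(m)=B(m/\rho)+H(m).
\]
These functions are continuous and convex. Moreover, $B$ is nonincreasing and $H$
is nondecreasing. For $0\le m\le M\le1$, the \emph{band rule} $\D_{m,M}$ treats a
person if $Z<m$, or if $\tau^*>0$ and $Z<M$. The following is a convenient form
of the known group-threshold characterization.

\begin{proposition}\label{reduce}
The band rule is order-preserving, has all its rates in $[m,M]$, and has loss
$B(M)+H(m)$. For $\rho\in(0,1]$, we have
$L^*(\rho)=\min_{m\in[0,1]}\Phi_\rho(m)$, and the smallest minimizer $m^*(\rho)$
is at most $\rho$.
\end{proposition}

\subsection{A Lazy Trade-off Path}

Given a tolerance $\eps\in(0,1)$, the nearly optimal values of $m$ form an interval
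\[
[l(\rho),r(\rho)]=\{m\in[0,1]:(1-\eps)\Phi_\rho(m)\le L^*(\rho)\}.
\]
We start from $m=0$ and, as $\rho$ increases, move $m$ only when this interval
forces it to move:
\begin{equation}\label{lazy}
m(\rho)=\sup_{\sigma\in J,\ \sigma\le\rho}
\min\Big\{l(\sigma),\inf_{\sigma\le t\le\rho}r(t)\Big\}.
\end{equation}
This device is the two-sided Skorokhod map \citep{kruk,burdzy}; we prove the
properties that we need directly. The \emph{lazy path} is
$\D_\rho=\D_{m(\rho),\,m(\rho)/\rho}$.

\begin{proposition}\label{lazyprop}
The lazy path is an order-preserving fairness path with ratio at most
$1/(1-\eps)$. The functions $m(\rho)/\rho$ and $m^*(\rho)/\rho$ are nonincreasing.
\end{proposition}

Thus a person who benefits from treatment never has a reversal. The main task is
to control the oscillation of $m(\rho)$, which decides the treatment of everyone
else.

\subsection{Estimation Procedure}

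Let $\widehat\tau$ be a CATE estimate with $|\widehat\tau|\le K$, computed from
training data and not involving the tie-breaking variable. Take an independent
i.i.d.\ sample of $(\X,S)$ of size $N$, with $N_s\ge1$ points in group $s$. Put
$\widehat p_s=N_s/N$, and let $\widehat T_s(z)$ be the $\lceil N_sz\rceil$-th
largest value of $\widehat\tau$ in that group. Compute $\widehat m(\rho)$ from
(\ref{lazy}) using $(\widehat p_s,\widehat T_s)$.

For a new person, let $\widehat Z$ be the fraction of the sample from the same
group that ranks ahead of that person according to $\widehat\tau$, with ties
broken as before. The rule $\widehat\D_\rho$ treats the person if
$\widehat Z<\widehat m(\rho)$, or if $\widehat\tau>0$ and
$\widehat Z<\widehat m(\rho)/\rho$.

\section{Theoretical Results}

We first ask how much can be gained by changing the weight in (\ref{gw}). We take
$f^*=\tau^*$, whose barycentric transform is
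$g^*=\sum_sp_sT_s(Z)=b(Z)-h(Z)$. This choice is favorable to the method, because
$\sgn(g^*)$ then attains $L^*(1)$, as in \citet{gaucher}.

\begin{theorem}[Weighted rules]\label{weights}
Let $f^*=\tau^*$ and $\rho\in(0,1)$.
\begin{itemize}
\item[(a)] In every population, some weight $w$ gives a rule $\sgn(g_w)$ with
$\DI\ge\rho$ and loss at most $L^*(\rho)/\rho$. For every $C<1/\rho$, there is a
regular two-group population in which every rule $\sgn(g_w)$ with $\DI\ge\rho$
has loss greater than $CL^*(\rho)$.
\item[(b)] For every $\gamma\in(0,1)$, there is a regular two-group population
with $0<L^*(\rho)\le\gamma L^*(1)$ and the following property. If $w$ is any
nondecreasing function of $|\tau^*|$ and $\sgn(g_w)$ has $\DI\ge\rho$, then its
loss is at least $(1-\gamma)L^*(1)$.
\end{itemize}
\end{theorem}

Part (b) covers every $\alpha$-FITR and every constant weight. In its example,
which has one small group, relaxing parity to level $\rho$ removes almost the
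whole cost of fairness, and these rules realize almost none of the saving. We
next drop the form (\ref{gw}) and keep only nestedness.

\begin{theorem}[Nested paths]\label{nested}
Let $\rho_0\in[0,1)$. In every population, the lazy path with $\eps=(1-\rho_0)/4$
is nested and has ratio at most
\[
\frac4{3+\rho_0}.
\]
For every smaller constant $C$, there is a regular two-group population in which
every nested fairness path on $J$, order-preserving or not, has ratio greater
than $C$.
\end{theorem}

The lower bound uses only two levels, $\rho<1$ and $1$. It applies to any family
whose sets of disagreement with $\D^*$ are ordered by inclusion, however the
family is tuned. Indeed, if the rule chosen at level $1$ has the smaller set, it
can be used at level $\rho$ as well without increasing the loss. Hence no choice
of $f^*$, of the fair endpoint, or of a weight monotone in $\alpha$ improves on
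$4/(3+\rho_0)$.

The proof also shows that $m(\rho)\le m(1)\le m(\rho)/\rho$ on the optimal nested
path. In a regular population, this path therefore has the form (\ref{gw}) with
weights in $\{0,1\}$, once the constant $(b-h)(m(1))$ is subtracted from $g^*$.
The improvement over $1/\rho_0$ comes from accepting a slightly worse rule at
exact parity. Table~\ref{tab} compares the constants.

\begin{table}[ht]
\centering
\caption{Exact worst-case ratios. The first two rows use $f^*=\tau^*$.}\label{tab}
\begin{tabular}{lccc}
\toprule
 & $\rho_0=0.8$ & $\rho_0=0.5$ & $\rho_0=0$\\
\midrule
$\alpha$-FITR, best $\alpha$ at each level & $\infty$ & $\infty$ & $\infty$\\
Best weight function at each level & $5/4$ & $2$ & $\infty$\\
Best nested path & $20/19$ & $8/7$ & $4/3$\\
\bottomrule
\end{tabular}
\end{table}

Any further improvement requires reversals. In a given population, take the
infimum of the ratio over order-preserving fairness paths on $J$ with fewer than
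$k$ reversals. Let $\Gamma_k(\rho_0)$ be the supremum of this quantity over all
populations.

\begin{theorem}[Paths with reversals]\label{reversals}
\leavevmode
\begin{itemize}
\item[(a)] For every $k\ge1$,
\[
\Gamma_k(0)=\frac1{1-\eps_k},\qquad \eps_k=\frac4{(1+\sqrt{1+8k})^2}.
\]
Here $\eps_k$ is the solution of $\sqrt\eps+2k\eps=1$, and the lazy path with
this tolerance has fewer than $k$ reversals.
\item[(b)] For fixed $\rho_0\in(0,1)$, as $k\to\infty$,
\[
\Gamma_k(\rho_0)=1+\{1+o(1)\}\frac{\log(1/\rho_0)}{4k^2}.
\]
\item[(c)] For every $k\ge1$, there is a regular two-group population in which
every fairness path on $(0,1]$ with fewer than $k$ reversals, order-preserving or
not, has ratio greater than $1+1/(96k)$.
\end{itemize}
Parts (a) and (b) are unchanged if the supremum is restricted to regular
two-group populations.
\end{theorem}

For example, $\Gamma_1(0)=4/3$, $\Gamma_3(0)=9/8$ and $\Gamma_6(0)=16/15$. By (a)
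and (c), the optimal excess on $(0,1]$ is of order $1/k$ even if reversals may be
shared out among people with similar effects.

Finally, we consider estimation. Let $Z^\circ$ be the within-group population
rank according to $\widehat\tau$. Let $\Delta_s$ be the Kolmogorov distance
between the uniform law and the empirical law of $Z^\circ$ in group $s$. Given
$N_s$, the inequality $P(\Delta_s>t)\le2e^{-2N_st^2}$ of \citet{massart} yields
$E\Delta_s\le\sqrt{\pi/(2N_s)}$.

\begin{proposition}\label{estimate}
Take either $\eps=(1-\rho_0)/4$ and $k=1$, or $\eps=\eps_k$. Conditionally on the
data, $(\widehat\D_\rho)_{\rho\in J}$ has fewer than $k$ reversals relative to
its starting rule $\sgn(\widehat\tau)$. For all $\rho\in J$ and all groups $s,s'$,
\begin{align*}
q_s(\widehat\D_\rho)&\ge\rho\,q_{s'}(\widehat\D_\rho)-\Delta_s-\Delta_{s'},\\
L(\widehat\D_\rho)&\le\frac{L^*(\rho)}{1-\eps}+4E|\widehat\tau-\tau^*|
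+4K\sum_s\big(2p_s\Delta_s+|\widehat p_s-p_s|\big),
\end{align*}
where the expectation is over a new person.
\end{proposition}

The sampling terms have the same order as those in Theorem 2 of \citet{cui}. The
leading term is now within a factor $4/3$ of the frontier, and no tuning
parameter multiplies the CATE error.

\section{Discussion}

Under a DI requirement, the loss of a transport-based trade-off has three
sources. Tying the weight monotonically to $|\tau^*|$ can cost an unbounded
factor. Fixing the barycenter as the endpoint can cost $1/\rho$. Nestedness
itself costs $4/(3+\rho_0)$. The first two costs can be avoided. The third cannot,
but between the 80\% rule and exact parity it adds at most $1/19$ of the least
possible loss.

These are worst-case statements, and the gaps in a particular application may be
much smaller. The upper bounds use the sensitive attribute at decision time, and
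the estimated path meets the DI requirement only up to sampling error. For
$k\ge2$ and rules that are not order-preserving, we have determined the order of
the excess on $(0,1]$ but not its constant. We have also not treated more than
two treatments, where the reduction to one variable is no longer available.

\bigskip
\begin{center}{\large\bf SUPPLEMENTARY MATERIAL}\end{center}
\setcounter{section}{0}
\renewcommand{\thesection}{S\arabic{section}}

\section{Proofs of Propositions \ref{reduce} and \ref{lazyprop}}

\begin{proof}[Proof of Proposition~\ref{reduce}]
The statements about band rules follow from (\ref{loss}) and the monotonicity of
$T_s$. Since $T_s^+$ is nonincreasing and $T_s^-$ is nondecreasing, any rule with
rates $q_s$ satisfies
\begin{equation}\label{rearr}
L(\D)\ge\sum_sp_s\Big\{\int_{q_s}^1T_s^+(z)\,dz+\int_0^{q_s}T_s^-(z)\,dz\Big\}.
\end{equation}
If $\DI(\D)\ge\rho$ and $m=\min_sq_s$, all rates lie in $[m,m/\rho]$, so
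$L(\D)\ge\Phi_\rho(m)$. The function $\Phi_\rho$ is nondecreasing on $[\rho,1]$.
Hence $m^*(\rho)\le\rho$, and $\D_{m^*(\rho),\,m^*(\rho)/\rho}$ attains the minimum.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{lazyprop}]
The term $\sigma=\rho$ in (\ref{lazy}) equals $l(\rho)$. Every term is at most
$r(\rho)$, and at most $l(\sigma)\le m^*(\sigma)\le\rho$. Thus
$l(\rho)\le m(\rho)\le\min\{r(\rho),\rho\}$, which proves the first assertion.
For $\rho<\rho'$ in $J$, splitting the supremum that defines $m(\rho')$ at
$\sigma=\rho$ gives
\begin{equation}\label{move}
\min\Big\{m(\rho),\inf_{(\rho,\rho']}r\Big\}\le m(\rho')
\le\max\Big\{m(\rho),\sup_{(\rho,\rho']}l\Big\}.
\end{equation}

We claim that $l(\rho)/\rho$ is nonincreasing for every $\eps\in[0,1)$. Let
$\rho<\sigma$, $M=l(\rho)/\rho$ and $M^*=m^*(\sigma)/\sigma$. If $M\ge M^*$, then
$l(\sigma)/\sigma\le M^*\le M$. Suppose that $M<M^*$. The function
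\[
\psi(y)=H(\sigma y)-H(\rho y)=\int_\rho^\sigma y\,h(ty)\,dt
\]
is nonnegative and nondecreasing on $[0,1]$, and
$L^*(\sigma)=\Phi_\rho(\rho M^*)+\psi(M^*)\ge L^*(\rho)+\psi(M^*)$. Therefore
\[
(1-\eps)\Phi_\sigma(\sigma M)=(1-\eps)\{\Phi_\rho(\rho M)+\psi(M)\}
\le L^*(\rho)+\psi(M^*)\le L^*(\sigma).
\]
So $l(\sigma)\le\sigma M$, as claimed.

The case $\eps=0$ is the assertion about $m^*$. For $\sigma\in(\rho,\rho']$, the
claim gives $l(\sigma)/\rho'\le l(\sigma)/\sigma\le l(\rho)/\rho\le m(\rho)/\rho$.
With (\ref{move}), this yields $m(\rho')/\rho'\le m(\rho)/\rho$.
\end{proof}

\section{Upper Bounds in Theorems \ref{nested} and \ref{reversals}}

The next lemma is the main step. After a normalization, each forced oscillation
across a rank $u$ raises the square root of the loss by a fixed amount. The
saving from moving below $u$ is at most $H(u)$, so eventually no such move is
forced.

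\begin{lemma}\label{osc}
Let $\eps,u\in(0,1)$ and $0<t_1<\dots<t_{2k}\le1$. Suppose that $l(t_j)>u$ for odd
$j$ and $r(t_j)<u$ for even $j$. Then
\[
\text{(a) }\ \sqrt\eps+2k\eps<1,\qquad
\text{(b) }\ \frac{t_1}{t_2}<1-4\eps,\qquad
\text{(c) }\ \log\frac{t_{2k}}{t_1}>4\eps(k-1)^2.
\]
\end{lemma}

\begin{proof}
\emph{Normalization.} Put $m_j=m^*(t_j)$. Then $m_j>u$ for odd $j$, $m_j<u$ for
even $j$, and
\begin{equation}\label{forced}
\Phi_{t_j}(m_j)<(1-\eps)\Phi_{t_j}(u).
\end{equation}
Since $B$ is nonincreasing, the case $j=2$ implies $H(u)>0$. Also $H(u)\le uh(u)$.
Multiplying $\tau^*$ by a positive constant, we may assume $uh(u)=1$, so that
$d=H(u)\in(0,1]$. Convexity gives $H(m)\ge(d+m/u-1)^+$. Define
\[
G=B+d,\qquad x_j=\frac u{t_j},\qquad M_j=\frac{m_j}{t_j},\qquad
\theta_j=\Big|\frac{m_j}u-1\Big|,\qquad F_j=G(x_j)=\Phi_{t_j}(u).
\]
The function $G$ is convex, nonincreasing and at least $d$. By (\ref{forced}),
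\begin{align}
M_j&=x_j(1+\theta_j), & G(M_j)+\theta_j&<(1-\eps)F_j &&(j\text{ odd}),\label{up}\\
M_j&=x_j(1-\theta_j), & G(M_j)-\min(\theta_j,d)&<(1-\eps)F_j &&(j\text{ even}).\label{down}
\end{align}

\emph{One oscillation.} Fix $i$. Omit the index $2i-1$ and use a prime for the
index $2i$, so that $M'<x'<x<M$. Let
\[
\lambda=\frac{F'-F}{x-x'}\ge0,\qquad y=\lambda x,\qquad y'=\lambda x',\qquad
\kappa=1-y'.
\]
A convex function lies above a secant outside the interval that defines the
secant. Hence $G(M)\ge F-y\theta$ and $G(M')\ge F'+y'\theta'$. Substituting in
(\ref{up}) and (\ref{down}) gives
\begin{equation}\label{pair}
(y-1)\theta>\eps F,\qquad \kappa\min(\theta',d)>\eps F'.
\end{equation}
In particular, $y>1$ and $0<\kappa\le1$. Since $F'-F=y-y'$, we may define
$W=F+y-1=F'-\kappa>0$. By (\ref{up}), (\ref{pair}) and the Cauchy--Schwarz
inequality,
\begin{align*}
(1-\eps)W&>(1-\eps)F\Big(1+\frac\eps\theta\Big)
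>\{G(M)+\theta\}\Big(1+\frac\eps\theta\Big)
\ge\Big\{\sqrt{G(M)}+\sqrt\eps\Big\}^2,\\
G(M')&\ge F'\Big\{1+\frac{\eps(1-\kappa)}\kappa\Big\}
=(W+\kappa)\Big(1-\eps+\frac\eps\kappa\Big)
\ge\Big\{\sqrt{(1-\eps)W}+\sqrt\eps\Big\}^2.
\end{align*}
Now write $y_i,y_i',\kappa_i,W_i$ for the quantities of the $i$th pair.
Proposition~\ref{lazyprop} gives $M_{2i+1}\le M_{2i}$, so
$G(M_{2i+1})\ge G(M_{2i})$. Starting from $G(M_1)\ge d$, induction yields
\begin{equation}\label{growth}
\sqrt{(1-\eps)W_i}>\sqrt d+(2i-1)\sqrt\eps,\qquad i=1,\dots,k.
\end{equation}

\emph{Part (a).} By (\ref{pair}), $\kappa_kd>\eps(W_k+\kappa_k)$. Hence
$0<\eps W_k<\kappa_k(d-\eps)\le d(1-\eps)$. Together with (\ref{growth}) and
$d\le1$, this gives
\[
\sqrt d\,\{1+(2k-1)\sqrt\eps\}<\sqrt{(1-\eps)W_k}<(1-\eps)\sqrt{d/\eps},
\]
which rearranges to (a).

\emph{Part (b).} Use the first pair, for which $t_1/t_2=y'/y$. By (\ref{up}) and
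(\ref{pair}), $(1-\eps)F>d+\eps F/(y-1)$. With $\xi=(1-\eps)y-1$, this says
$\xi F>d(y-1)$. Thus $\xi>0$ and $(1-\eps)F/d>1+\eps/\xi$. It follows that
\begin{align*}
(1-\eps)\{\eps F/d+(1-2\eps)^2y\}
&>\eps+\eps^2/\xi+(1-2\eps)^2(1+\xi)\\
&\ge\eps+(1-2\eps)^2+2\eps(1-2\eps)=1-\eps.
\end{align*}
So $1-\eps F/d<(1-2\eps)^2y$. Also, (\ref{pair}) and $d\le1$ give
$1-y'>\eps F'/d\ge\eps(F/d+y-y')$. Therefore
\[
(1-\eps)y'<1-\eps F/d-\eps y<\{(1-2\eps)^2-\eps\}y=(1-\eps)(1-4\eps)y.
\]

\emph{Part (c).} For $i<k$, put $a_i=\sqrt{\eps F_{2i}}$. Since $F_{2i}>W_i$,
(\ref{growth}) gives $a_i>(2i-1)\eps$. By (\ref{pair}) and $F_{2i+1}\ge F_{2i}$,
both $\kappa_i\theta_{2i}$ and $(y_{i+1}-1)\theta_{2i+1}$ exceed $a_i^2$. As
$\kappa_i,\theta_{2i}\le1$, we have $a_i<1$, and the arithmetic--geometric mean
inequality gives
\[
y_i'(1-\theta_{2i})\le(1-a_i)^2,\qquad y_{i+1}(1+\theta_{2i+1})\ge(1+a_i)^2.
\]
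We have $x_{2i}/x_{2i-1}=y_i'/y_i$. From $M_{2i+1}\le M_{2i}$, we also have
$x_{2i+1}/x_{2i}\le(1-\theta_{2i})/(1+\theta_{2i+1})$. Multiplying these and using
$y_k'<1<y_1$, we obtain
\[
\frac{t_1}{t_{2k}}=\frac{x_{2k}}{x_1}
<\prod_{i<k}\Big(\frac{1-a_i}{1+a_i}\Big)^2
\le\exp\Big(-4\sum_{i<k}a_i\Big)\le\exp\{-4\eps(k-1)^2\}.\qedhere
\]
\end{proof}

\begin{proof}[Proof of the upper bounds]
By Proposition~\ref{lazyprop}, only people with $\tau^*\le0$ can have reversals.
If the lazy path has $k$ reversals, there are therefore $z\in[0,1)$ and
$\rho_1<\dots<\rho_{2k}$ in $J$ with
\begin{equation}\label{cross}
m(\rho_{2i-1})>z\ge m(\rho_{2i}),\qquad i=1,\dots,k.
\end{equation}
Choose $u$ strictly between $z$ and $\min_im(\rho_{2i-1})$. By (\ref{lazy}), some
$t_1\le\rho_1$ in $J$ has $l(t_1)>u$. For $j\ge2$, (\ref{move}) provides
$t_j\in(\rho_{j-1},\rho_j]$ with $l(t_j)>u$ if $j$ is odd and $r(t_j)<u$ if $j$ is
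even. Lemma~\ref{osc} applies, and $t_1/t_j\ge\rho_0$ for all $j$. Thus
(\ref{cross}) is impossible in each of the following cases:
\begin{itemize}
\item $\eps=\eps_k$, by part (a) of the lemma;
\item $k=1$ and $\eps=(1-\rho_0)/4$, by part (b);
\item $\rho_0>0$, $k\ge2$ and $\eps=\log(1/\rho_0)/\{4(k-1)^2\}<1$, by part (c).
\end{itemize}
The ratio is at most $1/(1-\eps)$ in each case. This proves the upper bounds in
Theorems \ref{reversals}(a), \ref{nested} and \ref{reversals}(b), respectively.
In the second case $m$ is nondecreasing, so $m(\rho)\le m(1)\le m(\rho)/\rho$.
\end{proof}

\section{Lower Bounds in Theorems \ref{nested} and \ref{reversals}}\label{lower}

We specify each example by nonnegative step functions $b$ and $h$ on $(0,1)$,
with $b$ nonincreasing and $h$ nondecreasing. There are two groups, with
$T_1=b/p_1$ and $T_0=-h/p_0$. Unless stated otherwise, $p_0=p_1=1/2$. Such a
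population is realized by including $Z$ in $\X$ and setting $R(a)=K+aT_S(Z)/2$.

Its \emph{$\eta$-smoothing} is obtained as follows. Replace each jump of $T_s$ by
a linear ramp over the points within $\eta$ of the jump. Then add $\eta(1-z)$ to
$T_1$ and subtract $\eta z$ from $T_0$. For small $\eta$, the result is regular
and has $T_1>0>T_0$ on $(0,1)$. Off the ramps, $T_0$, $T_1$ and $g^*$ change by at
most $\eta$. The functions $\Phi_\rho$ change uniformly by $O(\eta)$.

\begin{lemma}\label{side}
Suppose that $C\ge1$ and $\Phi_\rho(u)>C\Phi_\rho(m)$ in such an example. In its
$\eta$-smoothing, for all small $\eta$, every rule with $\DI\ge\rho$ and loss at
most $CL^*(\rho)$ has $q_0$ strictly on the same side of $u$ as $m$.
\end{lemma}

\begin{proof}
The strict inequality survives smoothing. By (\ref{rearr}) and $q_1\le q_0/\rho$,
the loss is at least $B(q_1)+H(q_0)\ge\Phi_\rho(q_0)$. If $u$ lay between $m$ and
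$q_0$, possibly with $u=q_0$, convexity would give
$\Phi_\rho(q_0)\ge\Phi_\rho(u)>CL^*(\rho)$.
\end{proof}

\begin{proof}[Proof of the lower bound in Theorem~\ref{nested}]
We may assume $C\ge1$. Choose $\rho\in J$ with $\rho<1$ and $C<4/(3+\rho)$. Take
$b\equiv2\rho$ and $h\equiv1+\rho$. For $m\le\rho$,
\[
\Phi_\rho(m)=2\rho-(1-\rho)m,\qquad \Phi_1(m)=2\rho+(1-\rho)m.
\]
At $u=2\rho/(3+\rho)\in(0,\rho)$, we get
\[
\frac{\Phi_\rho(u)}{\Phi_\rho(\rho)}=\frac{\Phi_1(u)}{\Phi_1(0)}=\frac4{3+\rho}>C.
\]
By Lemma~\ref{side}, after smoothing, any path with ratio at most $C$ has
$q_0(\D_\rho)>u>q_0(\D_1)$. A positive fraction of group $0$ is then treated at
level $\rho$ and not at level $1$. Since $\D^*$ treats nobody in group $0$, this
is a reversal.
\end{proof}

The next construction is obtained by requiring equality in the two
Cauchy--Schwarz steps of Lemma~\ref{osc}.

\begin{lemma}\label{construct}
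Let $\eps\in(0,1)$, $d\in(0,1]$ and $v_i=\sqrt{\eps d}+2i\eps$, and suppose that
$v_k<d$. Put $V_0=1$ and $V_i=V_{i-1}(1-v_i)^2/(1+v_{i-1})^2$ for $1\le i\le k$.
There are an example, a rank $u\in(0,1)$ and levels $V_k\le t_1<\dots<t_{2k}=1$
with the following property. The points $m_{2i-1}=u(1+v_{i-1})$ and
$m_{2i}=u(1-v_i)$ lie in $[0,1]$, each $\Phi_{t_j}$ is affine between $u$ and
$m_j$, and
\[
\Phi_{t_j}(m_j)=(1-\eps)\Phi_{t_j}(u)>0,\qquad j=1,\dots,2k.
\]
\end{lemma}

\begin{proof}
Define
\[
\lambda_i=\frac{(1+v_{i-1})^2}{(1-\eps)V_{i-1}}=\frac{(1-v_i)^2}{(1-\eps)V_i}.
\]
Let $b=\lambda_i$ on $[V_i,V_{i-1})$ and $b=\lambda_k$ on $(0,V_k)$. This function
is nonincreasing, because $\lambda_{i+1}/\lambda_i=(1+v_i)^2/(1-v_i)^2>1$. Since
$v_i-v_{i-1}=2\eps$,
\[
\lambda_i(V_{i-1}-V_i)=2(v_{i-1}+v_i)=(v_i^2-v_{i-1}^2)/\eps.
\]
Hence $B(V_i)+d=v_i^2/\eps$ for $0\le i\le k$.

Put $x_{2i-1}=V_{i-1}/(1+v_{i-1})$ and $x_{2i}=V_i/(1-v_i)$. Then
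$x_{2i}/x_{2i-1}=(1-v_i)/(1+v_{i-1})$, so $V_{i-1}>x_{2i-1}>x_{2i}>V_i$. Let
$u=x_{2k}$ and $t_j=u/x_j$. These levels increase to $1$, and $t_1>V_k$. We have
$m_{2i-1}/t_{2i-1}=V_{i-1}$ and $m_{2i}/t_{2i}=V_i$, so $m_j\in[0,1]$.

Take $h(z)=u^{-1}I\{z>(1-d)u\}$, so that $H(m)=(d+m/u-1)^+$. Since $v_k<d$, each
$\Phi_{t_j}$ is affine between $u$ and $m_j$. For $j=2i-1$ and $v=v_{i-1}$,
\[
\Phi_{t_j}(m_j)=\frac{v^2}\eps+v,\qquad
\Phi_{t_j}(u)=\frac{v^2}\eps+\lambda_i(V_{i-1}-x_j)
=\frac{v^2}\eps+\frac{v(1+v)}{1-\eps}.
\]
For $j=2i$ and $v=v_i$,
\[
\Phi_{t_j}(m_j)=\frac{v^2}\eps-v,\qquad
\Phi_{t_j}(u)=\frac{v^2}\eps-\lambda_i(x_j-V_i)
=\frac{v^2}\eps-\frac{v(1-v)}{1-\eps}.
\]
In both cases $\Phi_{t_j}(m_j)=(1-\eps)\Phi_{t_j}(u)$, and
$\Phi_{t_j}(u)\ge H(u)=d>0$.
\end{proof}

\begin{proof}[Proof of the lower bounds in Theorem~\ref{reversals}]
Suppose that Lemma~\ref{construct} applies and $V_k\ge\rho_0$. Let
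$1\le C<1/(1-\eps)$. By Lemma~\ref{side}, after smoothing, every path with ratio
at most $C$ has $q_0(\D_{t_j})>u$ for odd $j$ and $q_0(\D_{t_j})<u$ for even $j$.
If the path is order-preserving, the members of group $0$ with rank near $u$ have
$k$ reversals. Hence $\Gamma_k(\rho_0)\ge1/(1-\eps)$.

\emph{Part (a).} Take $d=1$. The condition $v_k<1$ is equivalent to $\eps<\eps_k$.
Let $\eps\uparrow\eps_k$.

\emph{Part (b).} Fix $0<a<\log(1/\rho_0)$, and take $d=k^{-1/2}$ and
$\eps=a/(4k^2)$. Then $v_k=O(1/k)$, so $v_k<d$ for large $k$. Moreover,
\[
\log(1/V_k)=2\sum_{i=1}^k(v_{i-1}+v_i)+O(kv_k^2)
=4k\sqrt{\eps d}+4k^2\eps+O(1/k)\longrightarrow a.
\]
So $V_k\ge\rho_0$ and $\Gamma_k(\rho_0)\ge1+a/(4k^2)$ for all large $k$. Let
$a\uparrow\log(1/\rho_0)$.

\emph{Part (c).} Apply Lemma~\ref{construct} with $k'=12k$ in place of $k$, $d=1$
and $\eps=1/(4k')$. This is allowed, because $v_{k'}=1/(2\sqrt{k'})+1/2<1$. If
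$2u<1$, raise $h$ on $(2u,1)$ to a large constant $\Lambda$. All $m_j$ are below
$2u$, so the conclusions of the lemma still hold. At the midpoint
$u_j=(u+m_j)/2$,
\[
\Phi_{t_j}(u_j)=\frac{1-\eps/2}{1-\eps}\,\Phi_{t_j}(m_j)
>(1+\eps/2)\Phi_{t_j}(m_j).
\]
Smooth the example with a small $\eta<u$, and consider a path with ratio at most
$1+\eps/2=1+1/(96k)$. Lemma~\ref{side}, applied at each $u_j$, gives
\[
\sum_{i=1}^{k'}\{q_0(\D_{t_{2i-1}})-q_0(\D_{t_{2i}})\}
>\frac u2\sum_{i=1}^{k'}(v_{i-1}+v_i)=\frac{u\sqrt{k'}}2+\frac{uk'}4.
\]
The fraction of group $0$ that has $Z>3u$ and is treated at level $t_j$ is at most
$L(\D_{t_j})/\Lambda\le2\Phi_{t_j}(m_j)/\Lambda$. Choose $\Lambda$, and then
$\eta$, so that these fractions sum to less than $u\sqrt{k'}/2$. Then
\[
\sum_{i=1}^{k'}P\big(Z\le3u,\ \D_{t_{2i-1}}=1,\ \D_{t_{2i}}=-1\mid S=0\big)
>\frac{uk'}4=3uk.
\]
Since $P(Z\le3u\mid S=0)\le3u$, some $k$ of these events occur together with
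positive probability. The path therefore has $k$ reversals.
\end{proof}

\section{Proof of Theorem \ref{weights}}

\emph{Upper bound in (a).} Let $c=m^*(1)$. The function $\Phi_1$ is an integral of
the nondecreasing function $h-b$. Hence $b>h$ on $(0,c)$ and $b\le h$ on $(c,1)$.
So $\sgn(g^*)=\D_{c,c}$ almost surely, and this rule attains $L^*(1)$.

If $m\le c\le M$, then $\D_{m,M}$ agrees with $\D^*$ and $\D_{c,c}$ wherever those
two rules agree. It therefore equals $\sgn(g_w)$ for $w=I(\D_{m,M}=\D^*)$.

Write $m^*=m^*(\rho)$. By Proposition~\ref{lazyprop}, $m^*/\rho\ge c$. If
$m^*\le c$, the optimal band rule is itself a weighted rule. Otherwise
$c<m^*\le\rho$, and we use $\D_{c,c/\rho}$. For $z\in(c,m^*)$, we have
$b(z/\rho)\le b(z)\le h(z)$. The loss is thus
\begin{align*}
\Phi_\rho(c)&=B(m^*/\rho)+\frac1\rho\int_c^{m^*}b(z/\rho)\,dz+H(c)\\
&\le B(m^*/\rho)+\frac{H(m^*)-H(c)}\rho+H(c)\le\frac{L^*(\rho)}\rho.
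\end{align*}

\emph{Lower bound in (a).} Choose $\beta\in(0,1)$ with $\beta>C\rho$. In the
notation of Section~\ref{lower}, take $b\equiv\beta$ and $h(z)=I(z>\rho/2)$, and
smooth. In group $0$, both $\tau^*$ and $g^*$ are negative when $Z>\rho/2+\eta$.
Every weighted rule therefore has $q_0\le\rho/2+\eta$. If its DI is at least
$\rho$, then $q_1\le1/2+\eta/\rho$, and its loss is at least $\beta/2-O(\eta)$. On
the other hand, $L^*(\rho)\le\Phi_\rho(\rho)=\rho/2+O(\eta)$. Take $\eta$ small.

\emph{Part (b).} Let $p_0=\delta<1/3$ and $b\equiv1$. Let $h=3\delta$ on
$(0,\rho]$ and $h=3$ on $(\rho,1)$. After smoothing with a small $\eta$,
\begin{align*}
\tau^*\le-3\ \text{ and }\ g^*<1&\quad\text{on }E_0=\{S=0,\ Z<\rho-\eta\},\\
0<\tau^*<2\ \text{ and }\ g^*<-1&\quad\text{on }E_1=\{S=1,\ Z>\rho+\eta\}.
\end{align*}
Let $w$ be nondecreasing in $|\tau^*|$, and suppose that $\sgn(g_w)$ has
$\DI\ge\rho$.

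If someone in $E_0$ is treated, that person has $w<1/4$. By monotonicity, $w<1/4$
throughout $E_1$. Then $g_w<0$ on $E_1$, and the loss is at least $1-\rho-\eta$.

Suppose instead that nobody in $E_0$ is treated. In group $0$, both $\tau^*$ and
$g^*$ are negative when $Z>\rho+\eta$, so $q_0\le2\eta$. Then $q_1\le2\eta/\rho$,
and the loss is at least $1-2\eta/\rho$.

In both cases the loss is at least $1-\rho-O(\eta)$. This includes the weight
$w\equiv0$, whose loss is $L^*(1)$. Finally,
\[
L^*(1)\le\Phi_1(\rho)=1-\rho+3\delta\rho+O(\eta),\qquad
L^*(\rho)\le\Phi_\rho(\rho)=3\delta\rho+O(\eta),
\]
and $L^*(\rho)>0$ because $T_1>0>T_0$. Take $\delta$ small and then $\eta$ small.
\qed

\section{Proof of Proposition \ref{estimate}}

The pairs $(\widehat p_s,\widehat T_s)$ define a population. Hence
$\widehat m(\rho)/\rho$ is nonincreasing, and (\ref{cross}) is impossible for
$\widehat m$ at every $z$. This proves the claim about reversals.

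In group $s$, the rank $\widehat Z$ is a nondecreasing function of $Z^\circ$, and
$|\widehat Z-Z^\circ|\le\Delta_s$. For $t\in[0,1]$, the set $\{\widehat Z<t\}$ is
therefore an initial interval of values of $Z^\circ$ whose length is within
$\Delta_s$ of $t$. It follows that
\[
\widehat m(\rho)-\Delta_s\le q_s(\widehat\D_\rho)\le\widehat m(\rho)/\rho+\Delta_s,
\]
which gives the fairness bound.

Use a superscript $\circ$ for the population in which $\widehat\tau$ replaces
$\tau^*$, and a hat for the empirical population. Put
\[
e_1=E|\widehat\tau-\tau^*|,\qquad
e_2=K\sum_s\big(2p_s\Delta_s+|\widehat p_s-p_s|\big).
\]
By (\ref{loss}), $|L(\D)-L^\circ(\D)|\le e_1$ for every rule. The DI constraint is
the same for $L$ and $L^\circ$, so $\min\Phi^\circ_\rho\le L^*(\rho)+e_1$.

The $L^1$ distance between two quantile functions equals that between the
distribution functions. Hence $\|\widehat T_s-T_s^\circ\|_1\le2K\Delta_s$, and
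\[
\sup_{\rho,m}|\widehat\Phi_\rho(m)-\Phi_\rho^\circ(m)|
\le\sum_s\|\widehat p_s\widehat T_s-p_sT_s^\circ\|_1\le e_2.
\]
Replacing $\widehat Z$ by $Z^\circ$ in $\widehat\D_\rho$ changes the decision for
at most a fraction $2\Delta_s$ of group $s$. Thus
$L^\circ(\widehat\D_\rho)\le\Phi^\circ_\rho(\widehat m(\rho))+e_2$. Combining
these bounds,
\[
L(\widehat\D_\rho)\le e_1+2e_2+\frac{\min\widehat\Phi_\rho}{1-\eps}
\le e_1+2e_2+\frac{L^*(\rho)+e_1+e_2}{1-\eps}.
\]
Since $\eps\le1/4$, this is at most $L^*(\rho)/(1-\eps)+4e_1+4e_2$. \qed

\end{document}
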